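\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{mathtools}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf On partial control-sharing: A proof by one projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Partial control-sharing means that one locally bounded feedback decreases both a quadratic Lyapunov function and a constraint function wherever the constraint is active. For linear systems with one symmetric linear constraint, Blanchini, Fabiani and Grammatico characterized this property by a quadratic inequality on a slice of a cone. In this paper, we prove their theorem by writing down the shared feedback with one orthogonal projection. No criterion for intersecting half-spaces is needed, and local boundedness, which the original argument does not address, is read off the formula. We assume that each of the two decrease conditions can be met on its own by a locally bounded feedback. This is necessary for sharing, and we show that the statement is false without it. When the input acts directly on the constraint and the required decay rate does not exceed the nominal one, the assumption is automatic and the feedback is continuous, with at most two linear pieces, on each active face.
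\end{abstract}

\section{Introduction}
A Riccati-optimal controller ignores state constraints, and a controller that enforces them need not decrease the optimal cost-to-go. The two goals can be reconciled by merging control Lyapunov functions (CLFs), provided that these share a control law \cite{GBC14}. Blanchini, Fabiani and Grammatico \cite{BFG18} proposed to require sharing only where a constraint is active. Their main result \cite[Th.~1]{BFG18} is a necessary and sufficient test for this \emph{partial} control-sharing, for a quadratic CLF, one constraint $|f^\top x|\le 1$ and any number of inputs.

In this paper, we derive that result from one observation. Consider the directions that are both directly actuated and parallel to the active constraint. Projecting them out, in the metric of the CLF, maps the active face into itself and leaves a scalar problem. Whatever the projection discards can then be cancelled by the input.

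\subsection{Why another proof?}
At a fixed state, the two decrease conditions define two half-spaces of inputs. The proof in \cite{BFG18} splits the states according to whether the normals are aligned, and asks in each case whether the half-spaces meet. Pointwise criteria are also common for control barrier functions \cite{Xu18}, \cite[Lem.~5.2]{MC22}, \cite{DJZC24}.

That argument is short, but it yields an input at each state, whereas the theorem asserts a \emph{locally bounded} law. With non-strict inequalities, the required input may in general blow up as the normals approach alignment (Remark~\ref{rem:gap}); see \cite{AAC23,MAC23} on the boundedness of such controllers. A complete proof along those lines thus needs a further estimate near the aligned states. The formulas in \cite{WK26}, for one input, and \cite{OCAC26}, for several, give regular feedbacks for nonlinear systems, but they assume strict feasibility, which the test does not provide. Our proof replaces the case split, the half-space criterion and the missing estimate by one formula.

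\subsection{Contribution}
After recalling the setting (\S\ref{sec:pre}), we proceed as follows.
\begin{itemize}
\item We prove \cite[Th.~1]{BFG18}, local boundedness included, whenever each decrease condition has a locally bounded solution of its own (\S\ref{sec:main}).
\item This hypothesis is not stated in \cite{BFG18}, but it is necessary for sharing. We show that the printed statement can fail only if $f^\top B=0$, or if the test is vacuous and the required decay rate exceeds the nominal one, and that both failures occur (\S\ref{sec:deg}).
\item For $f^\top B\ne0$ and decay rates up to the nominal one, we obtain a shared law that is continuous and piecewise linear on each active face (\S\ref{sec:app}).
\end{itemize}

The statement, the running example and the reformulations \eqref{eq:both} and \eqref{eq:test} come from \cite{BFG18}. Our scalar step is the usual minimum-norm correction \cite{FK96}. Cancelling cross terms through actuated directions is the familiar device of backstepping \cite{KKK95}, and projecting out such directions is standard in geometric control, see e.g.\ \cite{LJ21}. What we add is a choice of projection that preserves the active face.

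\section{Problem formulation and preliminaries}\label{sec:pre}
\subsubsection*{Notation}
$\|\cdot\|$ is the Euclidean norm. $B^\dagger$ is the pseudoinverse of $B$, so $BB^\dagger w=w$ for $w\in\operatorname{im}B$. For $P\succ0$, ``$P$-orthogonal'' refers to the inner product $x^\top Py$. A $P$-orthogonal projector $\Pi$ satisfies $P\Pi=\Pi^\top P$.

\subsection{An illustrative example}
\begin{example}\label{ex:1}
As in \cite{BFG18}, take $\dot x_1=x_2$, $\dot x_2=u$, with cost $\int_0^\infty (x_1^2+u^2)\,dt$. The optimal input is $u=-\sigma(x)$ and the optimal cost is $V(x)=x^\top Px$, where
\[
\sigma(x)\coloneqq x_1+\sqrt2\,x_2,\qquad
P=\begin{bmatrix}\sqrt2&1\\1&\sqrt2\end{bmatrix}.
\]
In closed loop, $\dot V=-\sqrt2\,V$. Now impose $|2x_2|\le1$. Where $2x_2=1$ and $\sigma<0$, the optimal input must be lowered, and this increases $\dot V$. The question is whether enough decay remains.
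\hfill$\square$
\end{example}

\subsection{Problem formulation: Partial control-sharing}
Consider $\dot x=Ax+Bu$, with $x\in\R^n$ and $u\in\R^m$. Given a nominal gain $\hat K$, set $u=-\hat Kx+v$ and $\hat A\coloneqq A-B\hat K$. Let $V(x)=x^\top Px$, with $P\succ0$, and let $\hat Q$ be the symmetric matrix such that
\begin{equation}\label{eq:lyap}
2x^\top P\hat Ax=-x^\top\hat Qx\quad\text{for all }x\in\R^n.
\end{equation}
In \cite{BFG18}, $P$ and $\hat K$ come from a Riccati equation; we do not use this. The constraint function is $\Psi(x)\coloneqq|f^\top x|^2$ and, for $\mu>0$, the working region is
\[
\mc G_\mu\coloneqq\{x\in\R^n\mid\Psi(x)\le1,\ V(x)\le\mu\}.
\]

\begin{definition}[Partial control-sharing \textup{\cite{BFG18}}]\label{def:pcs}
For $\alpha,\beta>0$, the $(\alpha,\beta)$-partial control-sharing property holds on $\mc G_\mu$ if some locally bounded $v:\R^n\to\R^m$ satisfies
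\begin{equation}\label{eq:pcs}
\left\{
\begin{aligned}
&\nabla\Psi(x)(\hat Ax+Bv(x))\le-\alpha\\
&\nabla V(x)(\hat Ax+Bv(x))\le-\beta V(x)
\end{aligned}
\right.
\end{equation}
at every $x\in\mc G_\mu$ with $\Psi(x)=1$.
\hfill$\square$
\end{definition}
\smallskip

Two functions can share a control law only if each has one.

\smallskip
\begin{assumption}\label{ass:1}
Each inequality in \eqref{eq:pcs}, taken alone, is satisfied at those states by some locally bounded law.
\hfill$\square$
\end{assumption}

\section{Partial control-sharing conditions}
The constraint is active on the two faces $\pm\mc D$, where
\[
\mc D\coloneqq\{x\in\R^n\mid f^\top x=1,\ V(x)\le\mu\}.
\]
Set $b\coloneqq B^\top f$, $c\coloneqq(\hat A+\tfrac\alpha2I)^\top f$ and $S\coloneqq\hat Q-\beta P$. On $\mc D$, the inequalities \eqref{eq:pcs} read
\begin{subequations}\label{eq:both}
\begin{align}
c^\top x+b^\top v&\le0,\label{eq:a}\\
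2x^\top PBv-x^\top Sx&\le0.\label{eq:b}
\end{align}
\end{subequations}
Since $\mc D$ is compact and \eqref{eq:pcs} is invariant under $(x,v)\mapsto(-x,-v)$, sharing means that \eqref{eq:both} has a bounded solution $v:\mc D\to\R^m$.

Assumption~\ref{ass:1} is automatic if $b\ne0$ and $S\succcurlyeq0$: take $v=-(c^\top x)\,b/\|b\|^2$ for \eqref{eq:a} and $v=0$ for \eqref{eq:b}. The condition $S\succcurlyeq0$ says that $\beta$ does not exceed the nominal decay rate, and it covers the range of $\beta$ used in \cite[Rem.~2]{BFG18}.

\subsection{MISO systems: Proof by projection}\label{sec:main}
The test is posed on the convex cone
\[
\mc C\coloneqq\{x/\lambda\mid x\in\mc D,\ \lambda>0\},
\]
or rather on its slice $\mc Z\coloneqq\{z\in\mc C\mid 2z^\top PB+f^\top B=0\}$.

\smallskip
\begin{theorem}[cf.\ \textup{\cite[Th.~1]{BFG18}}]\label{th:main}
Let $\alpha,\beta,\mu>0$. Under Assumption~\ref{ass:1}, the following are equivalent:
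\begin{enumerate}
\item[i)] the $(\alpha,\beta)$-partial control-sharing property holds on $\mc G_\mu$;
\item[ii)] $z^\top(\hat Q-\beta P)z-f^\top(\hat A+\tfrac\alpha2I)z\ge0$ for all $z\in\mc Z$.
\hfill$\square$
\end{enumerate}
\end{theorem}
\smallskip

\begin{proof}
With $z=x/\lambda$, statement ii) says that, for $x\in\mc D$ and $\lambda>0$,
\begin{equation}\label{eq:test}
2B^\top Px=-\lambda b\quad\Longrightarrow\quad\lambda\,c^\top x\le x^\top Sx.
\end{equation}
If i) holds, adding $\lambda$ times \eqref{eq:a} to \eqref{eq:b} gives \eqref{eq:test}.

Conversely, assume \eqref{eq:test}, and let $k$ be a bounded solution of \eqref{eq:b} on $\mc D$. If $b=0$, then \eqref{eq:a} holds for every input by Assumption~\ref{ass:1}, and $k$ is a shared law. So let $b\ne0$.

\emph{Project.} Let $\Pi$ be the $P$-orthogonal projector onto
\[
\mc W\coloneqq\{Bw\mid b^\top w=0\}=\operatorname{im}B\cap\ker f^\top.
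\]
For $x\in\mc D$, set $r\coloneqq\Pi x$ and $y\coloneqq x-r$. Then $f^\top y=1$ and $V(y)\le V(x)$, so $y\in\mc D$. Also $y^\top PBw=0$ whenever $b^\top w=0$, so $2B^\top Py=-\lambda b$ for some $\lambda\in\R$, linear in $x$. With $t\coloneqq-b^\top k(y)$, inequality \eqref{eq:b} at $y$ reads $\lambda t\le y^\top Sy$. Hence
\begin{equation}\label{eq:tau}
\tau\coloneqq\max\{t,\,c^\top y\}\quad\text{satisfies}\quad\lambda\tau\le y^\top Sy,
\end{equation}
by $\tau\ge t$ if $\lambda\le0$, and by \eqref{eq:test} at $y$ if $\lambda>0$.

\emph{Cancel.} The input $v_0\coloneqq-(\tau+c^\top r)\,b/\|b\|^2$ gives
\begin{align*}
c^\top x+b^\top v_0&=c^\top y-\tau,\\
2x^\top PBv_0-x^\top Sx&=\lambda\tau-y^\top Sy+r^\top d,
\end{align*}
where $d\coloneqq\lambda c+2PBv_0-S(x+y)$. Replace $v_0$ by
\begin{equation}\label{eq:law}
v\coloneqq v_0-\tfrac12B^\dagger\,\Pi P^{-1}d.
\end{equation}
The first line is unchanged, because $f^\top\Pi=0$. The second decreases by $x^\top P\Pi P^{-1}d=r^\top d$. By \eqref{eq:tau}, both are now non-positive, so $v$ solves \eqref{eq:both}. It is bounded on $\mc D$, being linear in the bounded pair $(x,\tau)$.
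\end{proof}
\smallskip

\begin{remark}\label{rem:gap}
The inclusion $y\in\mc D$ is what makes boundedness free. A pointwise argument does not use the shape of $\mc D$, and cannot give boundedness by itself. For instance, on the disc $\xi_1^2+(\xi_2-1)^2\le1$, consider
\[
v_1\le0,\qquad \xi_1-v_1+\xi_2v_2\le0.
\]
Each inequality has a constant solution. The normals are aligned only at $\xi=0$, where $v=0$ solves both, so a common solution exists at every point. Yet it must satisfy $v_2\le-\xi_1/\xi_2$ for $\xi\neq0$, and this bound tends to $-\infty$ as $\xi\to0$ along the right half of the circle.
\hfill$\square$
\end{remark}

\subsection{Degenerate cases: The role of the assumption}\label{sec:deg}
Since i) implies Assumption~\ref{ass:1}, Theorem~\ref{th:main} says, with no hypothesis at all, that i) is equivalent to ii) together with Assumption~\ref{ass:1}. It therefore establishes the conclusion of \cite[Th.~1]{BFG18} whenever that conclusion is true. The next result, which the proof above does not use, locates the exceptions.

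\smallskip
\begin{proposition}\label{prop:1}
Let $f^\top B\ne0$. If $\beta P\preccurlyeq\hat Q$ or $\mc Z\ne\emptyset$, then i) and ii) are equivalent without Assumption~\ref{ass:1}.
\hfill$\square$
\end{proposition}
\smallskip

\begin{proof}
The case $S\succcurlyeq0$ was settled after \eqref{eq:both}, as was the solvability of \eqref{eq:a}. So assume ii) and $\mc Z\ne\emptyset$, and write $g(x)\coloneqq2B^\top Px$. It suffices to find $M$ with $x^\top Sx\ge-M\|g(x)\|$ on $\mc D$. Indeed, $k=-Mg/\|g\|$, with $k=0$ where $g=0$, then solves \eqref{eq:b}.

As $\mc Z\ne\emptyset$, some $x_-\in\mc D$ has $g(x_-)=\kappa_-b$ with $\kappa_-<0$. The point $x_+\coloneqq P^{-1}f/(f^\top P^{-1}f)$ minimizes $V$ on $\{f^\top x=1\}$, so it lies in $\mc D$, and $g(x_+)=\kappa_+b$ with $\kappa_+>0$.

Given $x\in\mc D$, take $r$, $y$ and $\lambda$ as before. From $2r^\top Pr=g(x)^\top B^\dagger r$ and $\lambda b=g(r)-g(x)$, both $r$ and $\lambda$ are $O(\|g(x)\|)$, uniformly on $\mc D$. Choose the sign so that $\kappa_\pm\lambda\ge0$. Then
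\[
x_0\coloneqq\frac{\kappa_\pm\,y+\lambda\,x_\pm}{\kappa_\pm+\lambda}\in\mc D
\]
satisfies $g(x_0)=0$ and $\|x-x_0\|=O(\|g(x)\|)$. Applying \eqref{eq:test} at $(1-\theta)x_0+\theta x_-$ and letting $\theta\downarrow0$ gives $x_0^\top Sx_0\ge0$. Since $x^\top Sx$ is Lipschitz on $\mc D$, the constant $M$ exists.
\end{proof}
\smallskip

In each of the two remaining cases, ii) may hold while i) fails.

\smallskip
\emph{Example~\ref{ex:1} (Cont'd):}
Here $S=(\sqrt2-\beta)P$ and $B^\top Px=\sigma(x)$.

First, let $f=[1,0]^\top$, so that $b=0$, and let $(\alpha,\beta,\mu)=(\sqrt2,1,2)$. Then $c^\top z=\sigma(z)/\sqrt2$ vanishes on $\mc Z$ and $S\succ0$, so ii) holds. However, \eqref{eq:a} fails at $[1,0]^\top\in\mc D$ for every input.

Next, let $f=[0,2]^\top$, so that $b=2$. On $\{f^\top x=1\}$,
\begin{equation}\label{eq:ex}
V=\sqrt2\,\sigma^2-\sigma+\tfrac{\sqrt2}{4},\qquad c^\top x=\tfrac\alpha2-2\sigma.
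\end{equation}
For $\mu=\sqrt2/4$, the face $\mc D$ is the segment $0\le\sigma\le1/\sqrt2$. Thus $\mc Z=\emptyset$ and ii) is vacuous. However, if $\beta>\sqrt2$, then \eqref{eq:b} fails at $\sigma=0$ for every input.
\hfill$\square$
\smallskip

\begin{remark}
In \cite{BFG18}, $\mc C$ is described and used as a convex cone, as here, although its displayed formula involves both faces. The double cone $\mc C\cup(-\mc C)$ would make ii) too strong. In the last example with $\alpha=\beta=1$, i) holds by Theorem~\ref{th:main}, while $z=[0,-1/\sqrt2]^\top\in-\mc C$ has $2z^\top PB+f^\top B=0$ and $z^\top Sz-c^\top z=-1$.
\hfill$\square$
\end{remark}

\section{Application: A piecewise-linear shared law}\label{sec:app}
Since the proof is a formula, it also bounds the complexity of the controller on the active faces.

\smallskip
\begin{corollary}
Let $f^\top B\ne0$ and $\beta P\preccurlyeq\hat Q$. If ii) holds, then there are $K\in\R^{m\times n}$ and $\ell\in\R^m$ such that
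\[
v(x)=Kx+\ell\,\max\{0,\,c^\top(I-\Pi)x\}
\]
solves \eqref{eq:both} on $\mc D$. For $m=1$, one can take $v(x)=-\max\{0,c^\top x\}/b$.
\hfill$\square$
\end{corollary}
\smallskip

\begin{proof}
Take $k=0$, so that $\tau=\max\{0,c^\top y\}$, and recall that \eqref{eq:law} is linear in $(x,\tau)$. For $m=1$, we have $\Pi=0$.
\end{proof}
\smallskip

\emph{Example~\ref{ex:1} (Cont'd):}
Let $f=[0,2]^\top$, $\alpha=\beta=0.1$ and $\mu=1.4$, the values simulated in \cite{BFG18}. By \eqref{eq:ex}, with $\lambda=-\sigma$, condition \eqref{eq:test} becomes
\[
\lambda\big(\sqrt2-\beta-\tfrac\alpha2-\sqrt2\,\beta\lambda\big)+\tfrac{\sqrt2}{4}\big(\sqrt2-\beta\big)\ge0.
\]
It holds for all relevant $\lambda>0$, because $V\le\mu$ forces $\lambda<1$. The resulting shared input on $\mc D$ is $u=\min\{-\sigma(x),-\alpha/4\}$.
\hfill$\square$

\section{Conclusion and outlook}
For one linear constraint and separately solvable decrease conditions, partial control-sharing reduces to a scalar problem through a projection that preserves the active face. The same projection supplies a bounded shared law.

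For several constraints, \cite{BFG18} gives a sufficient condition and leaves an exact one open, and we have not addressed that question. The projection associated with one face may violate another constraint, so an extension would require an additional idea.

\end{document}
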